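# Coincident Peak Charges Make Peaks Coincide: The Two-Agent Game with Many Metering Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coincident peak (CP) charge bills each customer for its load at the time of the system peak, so that customers who peak at different times can share capacity. We show that two strategic customers compete this benefit away. The customers are the only loads on a bottleneck, schedule bounded loads over $T$ metering intervals simultaneously, and can adjust those loads at a bounded cost per unit of energy. Costs may be non-convex and private information is arbitrary. In every equilibrium, mixed or correlated, each customer's expected cost is within $O(T^{-1/2}\ln T)$ of its cost under an individual peak charge. The system peak approaches the *sum* of the peaks that the customers would choose under that charge, up to a vanishing change in its price. These limits survive averaging over $o(T)$ peak intervals and bounded i.i.d. background noise. For the many-interval version of the quadratic shifting model of Chen, Sethuraman and Xu, we obtain the limit in closed form. There the charge can nearly double both the peak and the total cost of a system whose load was initially flat. For any fixed number $N$ of customers, the same limit holds in equilibria where no group of at most $N-1$ customers gains by jointly adding load in one interval. The number $N-1$ cannot be reduced.

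## I. Introduction

The capacity of a substation or transmission system is set by the peak of the total load. That peak is usually below the sum of the customers' own peaks, because customers are busy at different times. An individual peak charge ignores this diversity and bills each customer for its own maximum. A coincident peak (CP) charge is designed to reward it by billing only the load drawn when the system peaks.

The billed interval, however, is determined by the customers themselves. Chen, Sethuraman and Xu [2025] modeled this as a two-period game with quadratic shifting penalties. They report that equilibrium play wastes shifting effort but shaves the peak as well as a central operator would. They leave open the cases of many periods, general penalties and private information. The first matters in practice, since a month contains almost three thousand quarter-hour intervals.

Many intervals change the incentives. Suppose one customer draws one unit by day and another draws one unit by night, so that the total is flat. The day customer can add a small load $h$ in a single night interval. That interval becomes the peak, and the day customer pays only for $h$. The night customer can do better still with a slightly larger spike in a daytime interval. Each spike costs the energy of one interval and moves the whole bill, so the incentive to outbid lasts until $h$ is nearly one. By then the peak has doubled.

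This paper asks how general the example is: *when the meter is fine, how much of the value of load diversity survives in equilibrium?*

### A. Summary of main contributions and implications

We consider simultaneous scheduling of bounded, continuously adjustable loads, with a bounded adjustment cost per unit of energy. For two agents alone on a bottleneck, none of the value of diversity survives as $T\to\infty$ (Theorem 1). Each agent bears the cost it would bear under an individual peak charge, and the individual peaks add up. The result holds for every equilibrium and every information structure, and needs neither convexity nor separability of costs. Mixed equilibria exist when costs are commonly known (Proposition 1). The rate for costs is optimal up to a logarithm among $O(1/T)$-equilibria (Proposition 2).

The limit is unchanged if the tariff averages the $k=o(T)$ highest intervals and bounded i.i.d. noise is added to the system load. For fixed $k$, Gaussian noise is also allowed (Theorem 2).

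For quadratic shifting penalties we compute the limiting schedules, costs and peak. The peak and the total cost can both approach twice their centralized values in every equilibrium (Theorem 3).

For a fixed number $N\ge3$ of agents, the same limit holds if any $N-1$ agents can coordinate a spike in one interval. Coordination among $N-2$ agents is not enough (Theorem 4).

For a bottleneck shared by two large customers or aggregators who commit to schedules in advance, the implications are as follows.

- A CP charge can raise the peak above its level with no charge, even with perfect information.
- In the limit, it leaves customers no better off than an individual charge and can leave the grid with a much higher peak.
- Averaging over a few peak intervals does not remove the problem.

### B. Related work

**CP games.** Incentives under CP charges were studied by Philpott [2007] and Baldick [2018]. Our starting point is Chen et al. [2025]. The closest multi-period result is due to Shah and Marden [2025]. They show that, with a known inflexible load, the peak in pure approximate equilibria is no higher under CP pricing than under individual peak pricing, and that uncertainty can reverse this ranking. Their flexible users have no individual preferences over time. We show that such preferences reverse the ranking without any uncertainty. Zhang et al. [2026] find in simulations that myopic best responses can raise the peak. The increase found here occurs at equilibrium.

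**Cost sharing and menu auctions.** An agent can lower its CP bill by consuming more, which is a failure of demand monotonicity [Friedman and Moulin, 1999]. If load can be added for free and never removed, the CP game is a first-price menu auction [Bernheim and Whinston, 1986]. Their truthful and coalition-proof equilibria suggested the construction and the stability notion in Section VI.

**First-price competition.** Correlation cannot sustain profits in symmetric Bertrand competition or first-price auctions [Jann and Schottmüller, 2015; Feldman et al., 2016]. Our key inequality adapts the uniform deviations used in that literature and by Bergemann et al. [2017, 2021]. The distribution in Proposition 2 resembles the approximate Bertrand equilibria of Baye and Morgan [2004]. What is new here is that every pair of intervals in a general CP game contains such an auction, and that these auctions together determine the costs and the peak.

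## II. Model and Preliminaries

There are $N$ agents and a billing window of unit length, divided into $T\ge2$ intervals. The agents simultaneously choose load profiles $d_i\in[0,1]^T$, where the unit of power is a common load limit. The system load and the system peak are
$$S(t)=\sum_i d_i(t),\qquad P=\max_t S(t).$$
The CP interval $t^*$ is the earliest interval attaining $P$, and agent $i$'s *billed load* is $p_i=d_i(t^*)$. Given the CP price $\pi>0$, agent $i$ minimizes
$$J_i=\mathbb E\,[\pi p_i+c_i(d_i)].$$
Here $c_i\ge0$ collects energy payments, discomfort and all other costs.

Agent $i$ observes a private signal $\omega_i$, and a strategy is a measurable function of that signal. The signal determines $c_i$ measurably, with $\mathbb E\,c_i(0)<\infty$. It may also carry information about other agents, private randomization or a mediator's advice. The joint law of the signals is arbitrary.

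**Assumption 1.** *Bounded adjustment costs.* There are constants $L>0$ and $0\le\kappa\le L/T$ such that, for all agents, signals and profiles $d,d'$,
$$c_i(d')-c_i(d)\le \kappa\sum_t\big(d'(t)-d(t)\big)^++\frac LT\sum_t\big(d(t)-d'(t)\big)^+ .$$

If adding or removing a unit of energy costs at most $L$, this holds with $\kappa=L/T$. In asymptotic statements, $N$, $\pi$ and $L$ are fixed.

**Definition 1.** *Equilibrium.* A strategy profile is an $\varepsilon$-equilibrium if no agent can lower $J_i$ by more than $\varepsilon$ by changing its strategy. An equilibrium is a $0$-equilibrium.

This covers mixed, Bayesian and correlated equilibria. It also covers the empirical distribution of repeated play by agents whose average swap regret is at most $\varepsilon$.

**Definition 2.** *Stand-alone cost and peak.* Under an individual peak charge at price $z>0$, agent $i$'s optimal cost is
$$v_i(z)=\min_d\Big\{z\max_t d(t)+c_i(d)\Big\}.$$
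Let $\ell_i(z)$ be the peak of a measurably chosen minimizer, and let $V_i=\mathbb E\,v_i(\pi)$. For $0<\zeta<\pi$, put
$$I_\zeta=\Big[\sum_i\ell_i(\pi+\zeta),\ \sum_i\ell_i(\pi-\zeta)\Big].$$

Each $\ell_i$ is nonincreasing, so $I_\zeta$ brackets the sum of the stand-alone peaks at price $\pi$.

**Definition 3.** *Shifting game.* Agent $i$ has a commonly known baseline $X_i\in[0,1]^T$ with mean $\mu_i<1$, and a penalty parameter $\alpha_i>0$. It must choose $d_i\in[0,1]^T$ with mean $\mu_i$, at cost
$$q_i(d_i)=\frac{\alpha_i}{T}\sum_t\big(d_i(t)-X_i(t)\big)^2 .$$
The stand-alone problem carries the same constraint. We write $r_i=\pi/(2\alpha_i)$.

For $T=2$ this is the game of Chen et al. [2025] with load limits, and $r_i$ is their critical point.

## III. Equilibrium Analysis of the Multi-period CP Game

### A. Existence

Bills jump when the CP interval moves, so existence needs an argument.

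**Proposition 1.** *Existence of equilibrium.* For all $N$ and $T$, a mixed Nash equilibrium exists if the costs are commonly known and satisfy Assumption 1. The same holds in the shifting game.

*Sketch of the proof.* The bills sum to the continuous function $\pi P$. By flattening its profile slightly, an agent breaks every tie in its own favor. These two facts allow us to apply the theorem of Reny [1999]. See Appendix A. ∎

### B. Equilibrium outcome

The main result describes all equilibria at once.

**Theorem 1.** *Loss of diversity with two agents.* Let $N=2$ and let Assumption 1 hold. Suppose $\theta=\sqrt{2(\varepsilon+\kappa)/\pi}\le1$, and put $\delta=2\theta(1+\ln(1/\theta))$, with $\delta=0$ if $\theta=0$. Every $\varepsilon$-equilibrium has the following properties.

1. *Peaks coincide.* There are random levels $a_1,a_2\in[0,1]$ with $a_1+a_2=P$ and
$$\mathbb E\,\frac1T\sum_i\sum_t\big(d_i(t)-a_i\big)^+\le\delta .$$
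2. *Each agent bears its stand-alone cost.* For each $i$,
$$V_i-L\delta-\varepsilon\le J_i\le V_i+\varepsilon .$$
3. *Stand-alone peaks add up.* For every $\zeta\in(0,\pi)$,
$$\mathbb E\operatorname{dist}(P,I_\zeta)\le (L\delta+2\varepsilon)/\zeta .$$

In particular, $\delta=O(T^{-1/2}\ln T)$ whenever $\varepsilon=O(1/T)$.

*Sketch of the proof.* Fix two intervals and let $G=d_1(t_1)+d_2(t_2)-P$. Agent 1 can raise its load in $t_2$ to $d_1(t_1)-g$, and agent 2 can raise its load in $t_1$ to $d_2(t_2)-g$. Neither deviation needs any knowledge of the opponent, yet both move the peak on the same event $\{G>g\}$. On that event the two reductions in billed load add up to $2g-G$. For a bounded variable, these gains can be small for every $g$ only if $G^+$ is small. Averaging over pairs of intervals gives part 1. Cutting each profile at $a_i$ then produces nearly optimal stand-alone schedules, which gives parts 2 and 3. See Appendix B. ∎

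Part 1 says that, apart from a vanishing amount of energy, the equilibrium capacity would suffice to give each agent a dedicated connection. Part 2 says that sharing the bottleneck is worth nothing to either agent in the limit. Part 3 shows the effect on the grid. Under an individual charge, $\ell_1+\ell_2$ is only an upper bound on the system peak, whereas the CP charge attains it. If load can be added for free ($\kappa=0$), the error terms vanish in exact equilibrium for every $T\ge2$.

**Proposition 2.** *Sharpness of the rate.* For every even $T$, there is a two-agent game satisfying Assumption 1 with $L=2\pi$ that has a $(3\pi/T)$-equilibrium in which $V_i-J_i\ge\pi T^{-1/2}-3\pi/T$ for both agents.

*Sketch of the proof.* In the day and night example, each agent places one spike at a random time, with a height drawn so that the opponent is nearly indifferent. See Appendix C. ∎

**Remark 1.** *Fixed revenue.* Some programs divide a fixed sum $C$, so that agent $i$ pays $Cp_i/P$ (or $C/2$ if $P=0$). Part 1 of Theorem 1 holds for this rule with $\pi$ replaced by $C/2$. The proof is at the end of Appendix B.

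## IV. Robustness to Peak Averaging and Noise

One might expect spikes to lose their effect when several intervals are billed or the system load is noisy. To test this, let the system load be $S=d_1+d_2+\xi$, where $\xi\in\mathbb R^T$ is a random background load that does not respond to deviations. Each agent pays $\pi$ times its average load over the $k$ intervals with the highest $S$, with ties going to earlier intervals. Let $\tau$ be a uniformly chosen billed interval.

**Theorem 2.** *Averaging and noise leave the limit unchanged.* Consider two-agent games satisfying Assumption 1, with $T\to\infty$. Suppose one of the following holds.

- (a) $k=o(T)$ and $\max\xi-\min\xi\to0$ in probability.
- (b) $k=o(T)$, and the $\xi(t)$ are independent of the signals and i.i.d. from a fixed law that is bounded above.
- (c) $k$ is fixed, and the $\xi(t)$ are independent of the signals and i.i.d. from a fixed Gaussian law.

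Then along every sequence of $\varepsilon$-equilibria with $\varepsilon\to0$, we have $J_i-V_i\to0$. Moreover, for each $\zeta\in(0,\pi)$,
$$\operatorname{dist}\big(S(\tau)-\max\xi,\ I_\zeta\big)\to0\quad\text{in probability.}$$

*Sketch of the proof.* The deviating agent places spikes in a small random fraction of all intervals. With high probability, at least $k$ of them fall where both the opponent and the background are near their highest levels. The argument of Theorem 1 then applies with a small error. See Appendix D. ∎

The noise in (b) and (c) need not be small. With many intervals an agent can try many times, so it has no need to predict the noise.

## V. Impact on Peak Shaving and Efficiency

We now solve the shifting game in the limit. The benchmark is a central operator who minimizes $\pi P+q_1(d_1)+q_2(d_2)$ under the same constraints. For a baseline $X$ and $r>0$, let $\Lambda(X,r)$ be the unique solution $\ell$ of
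$$\frac1T\sum_t\big(X(t)+r-\ell\big)^+=r .$$

**Theorem 3.** *Limit of the shifting game.* Consider two-agent shifting games with $\pi,\alpha_1,\alpha_2$ fixed and $\mu_1,\mu_2$ bounded away from $1$. Put $\ell_i=\Lambda(X_i,r_i)$ and $d_i^\circ=\min\{X_i+r_i,\ \ell_i\}$.

1. Uniformly over baselines and equilibria,
$$J_i=\pi\ell_i+q_i(d_i^\circ)+O(T^{-1/2}\ln T),$$
$$\mathbb E\,|P-\ell_1-\ell_2|+\mathbb E\,\frac1T\sum_i\sum_t|d_i(t)-d_i^\circ(t)|=O\big(T^{-1/4}\sqrt{\ln T}\big).$$
2. Let $T$ be even, and let $X_i$ equal $\mu_i-b_i$ on the first half of the window and $\mu_i+b_i$ on the second. Then
$$\ell_1+\ell_2=\mu_1+\mu_2+(|b_1|-r_1)^++(|b_2|-r_2)^+ .$$
3. The total equilibrium cost is at most twice the centralized cost. If $X_1,X_2$ are the indicators of the two halves and $r_1=r_2=r\le1/2$, the centralized peak is $1$ and the centralized cost is $\pi$. In that instance, every sequence of equilibria has
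$$\mathbb E\,P\to2-2r,\qquad J_1+J_2\to(2-r)\pi .$$

*Sketch of the proof.* An exact penalty for the energy constraint puts the game under Assumption 1. The stand-alone problem is convex and is solved by $d_i^\circ$, so Theorem 1 applies. See Appendix E. ∎

Each agent thus follows its stand-alone schedule up to a vanishing amount of energy, and that remainder lifts the peak to $\ell_1+\ell_2$. In part 2, the peak with no charge is $\mu_1+\mu_2+|b_1+b_2|$. Opposite imbalances cancel in that expression, but in equilibrium only their absolute values matter. In part 3, an individual charge would keep the system peak at $1$, while the CP charge nearly doubles it when $r$ is small.

## VI. Extension to Multi-agent Games

With three or more agents, a single agent may be unable to move the peak profitably. We identify how much coordination restores the two-agent outcome.

**Definition 4.** *Stability against joint spikes.* An $\varepsilon$-equilibrium is $m$-stable if no group of at most $m$ agents can lower the sum of its expected costs by more than $\varepsilon$ by adding load in one fixed interval. The added amounts may depend on the members' pooled signals.

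An aggregator could arrange such a deviation. Every $\varepsilon$-equilibrium is $1$-stable, so $(N-1)$-stability is no restriction when $N=2$.

**Theorem 4.** *Loss of diversity with $N$ agents.* Let $N\ge2$ and let Assumption 1 hold.

1. Suppose $\theta=(N(\varepsilon+\kappa)/\pi)^{1/N}\le1$, and put $\delta=N\theta(1+\ln(1/\theta))$, with $\delta=0$ if $\theta=0$. In every $(N-1)$-stable $\varepsilon$-equilibrium, part 1 of Theorem 1 holds with $N$ levels summing to $P$, and
$$V_i-L\delta-(N-1)\varepsilon\le J_i\le V_i+\varepsilon,\qquad \mathbb E\operatorname{dist}(P,I_\zeta)\le\frac{L\delta+N\varepsilon}{\zeta}.$$
2. For any signals, supplemented by private randomization, an $(N-1)$-stable $\varepsilon$-equilibrium exists with $\varepsilon=O((\ln T/T)^{1/N})$. If $\kappa=0$, one exists with $\varepsilon=0$.
3. For every $N\ge3$ and even $T$, there is a game with $L=2\pi$ that has an $(N-2)$-stable pure equilibrium with $J_N=V_N-\pi$.

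*Sketch of the proof.* For part 1, each agent in turn is the target of a joint spike by the others. For part 2, each agent follows its stand-alone schedule and rises to its stand-alone peak in a sparse random set of intervals. Part 3 uses $N-1$ day customers and one night customer. See Appendices B and F. ∎

The rate deteriorates quickly with $N$, so the theorem is most informative for a few large participants.

## VII. Numerical Example

We evaluate Theorem 3 on the three two-agent instances of Chen et al. [2025]. The price is $\pi=1$ and the baselines are $(3,10)$ and $(6,3)$. We split each period into $T/2$ intervals and set the load limit to $10$, which only changes units. With no charge, the peak is $13$.

By convexity, the centralized solution is constant on each half. It shifts a total of $s=\min\{2,r_1+r_2\}$ and costs $13-s+s^2/(2(r_1+r_2))$.

| $(\alpha_1,\alpha_2)$ | Centralized peak | Limiting equilibrium peak | Limiting cost ratio |
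|---|---|---|---|
| $(0.1,\,0.2)$ | 11.00 | 11.00 | 1.125 |
| $(0.1,\,0.5)$ | 11.00 | 11.50 | 1.167 |
| $(0.6,\,0.5)$ | 11.17 | 14.17 | 1.248 |

In the first row both agents flatten their loads, and the values agree with those reported for two periods. In the third row the charge raises the peak above $13$.

The differences from the reported two-period values are not due to the finer meter alone. In the third instance, the reported shifts $(5/6,1)$ already admit a profitable deviation. By shifting one unit, agent 1 moves the peak to the first period and lowers its cost from $9.58$ to $4.60$. Our proofs do not use the two-period equilibrium formulas.

## VIII. Discussion and Conclusion

Under a CP charge, an agent can pass its bill to another by briefly consuming more. For two agents who schedule simultaneously at bounded adjustment costs, competition in such spikes removes the whole benefit of load diversity as the meter becomes fine. Private information, correlation and averaging over a few peaks do not prevent this. A tariff under which added load never lowers one's own bill would remove the motive for these spikes.

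The analysis has three main limitations. First, agents cannot answer a spike within the billing window, and the game with real-time monitoring remains open. Second, the model excludes hard ramp limits, indivisible loads and background loads with a pronounced fixed shape. Third, the conclusion can fail for three or more uncoordinated agents, so it should not be applied directly to a large market of small customers.

## Appendix A. Proof of Proposition 1

**Lemma 1.** *Flattening.* Let $d\in[0,1]^T$, $y\in\mathbb R^T$ and $d'=(1-\gamma)d+\gamma u$, with $\gamma\in(0,1]$ and a constant $u\in[0,1]$. If $t$ maximizes $d+y$ and $t'$ maximizes $d'+y$, then $d'(t')\le d(t)+\gamma u$.

*Proof.* Add the inequalities $(d+y)(t)\ge(d+y)(t')$ and $(d'+y)(t')\ge(d'+y)(t)$. This gives $d(t')\le d(t)$, and the claim follows. ∎

*Proof of Proposition 1.* We use the following consequence of Reny [1999, Proposition 5.1 and Corollary 5.2]. A game with compact metric strategy sets and bounded Borel costs has a mixed equilibrium if the sum of the costs is continuous and the mixed extension is payoff secure. Payoff security means that, for every mixed profile $\sigma$ and $\eta>0$, each agent $i$ has a strategy costing at most $J_i(\sigma)+\eta$ throughout some weak neighborhood of $\sigma_{-i}$.

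The sum of the costs is $\pi P+\sum_ic_i$, which is continuous. Given $\sigma$, choose a pure profile $d$ costing at most $J_i(\sigma)$ against $\sigma_{-i}$. Form $d'$ as in Lemma 1, with $u$ the mean of $d$. This preserves the mean, so it is also feasible in the shifting game. For a total load $y$ of the other agents, let
$$w(y)=\max\{d'(t): t\text{ maximizes }d'+y\}.$$
The function $w$ is upper semicontinuous and bounds the billed load of $d'$ from above. By Lemma 1, it exceeds the billed load of $d$ by at most $\gamma$.

Hence $\pi\,\mathbb E\,w+c_i(d')$ bounds the cost of $d'$ and is upper semicontinuous in the others' mixed strategies. At $\sigma_{-i}$ it is below $J_i(\sigma)+\eta$ for small $\gamma$. This proves payoff security. ∎

## Appendix B. Proof of Theorem 1 and Theorem 4(1)

*Overview of the proof.* Theorem 1 is the case $N=2$ of Theorem 4(1), so we prove the latter. Lemma 2 extracts an inequality from single-interval deviations, and Lemma 3 turns it into a tail bound. Lemma 4 compares the result with the stand-alone problems.

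**Lemma 2.** *Spike inequality.* Fix intervals $t_1,\dots,t_N$, not necessarily distinct, and let $G=\sum_id_i(t_i)-P$. Then $G\le N-1$. In an $(N-1)$-stable $\varepsilon$-equilibrium, for all but countably many $g>0$,
$$\mathbb E\big[(Ng-(N-1)G)\,\mathbf 1\{G>g\}\big]\le(N-1)\theta^N. \tag{1}$$

*Proof.* Since $P\ge d_1(t_1)$, we have $G\le N-1$. Put $g_i=d_i(t_i)-p_i$, so that $\sum_ig_i=G$. Fix $g>0$ with $\Pr(G=g)=0$, and fix an agent $j$. The other agents compute
$$h=\sum_{i\ne j}d_i(t_i)-g$$
from their own signals. If their total load in interval $t_j$ is below $h$, they raise it to $h$. This is feasible because $h\le N-1$, and it costs them at most $(N-1)\kappa$. The system load in $t_j$ becomes $\max\{S(t_j),\,P+G-g\}$.

If $G<g$, then either nothing changes or the load in $t_j$ stays below $P$. The bills are unchanged. If $G>g$, then $t_j$ becomes the unique peak and the group's billed load is $h$. Its billed load therefore falls by
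$$\sum_{i\ne j}p_i-h=g-\sum_{i\ne j}g_i,$$
which may be negative. Stability gives
$$\pi\,\mathbb E\Big[\Big(g-\sum_{i\ne j}g_i\Big)\mathbf 1\{G>g\}\Big]\le\varepsilon+(N-1)\kappa\le(N-1)(\varepsilon+\kappa).$$
The event $\{G>g\}$ does not depend on $j$. Summing over $j$ proves (1). ∎

**Lemma 3.** *Tail bound.* If a random variable $G\le N-1$ satisfies (1) for almost every $g\in(0,N-1)$, then for all $g>0$,
$$\mathbb E(G-g)^+\le\theta^N\Big(\frac{N-1}{g}\Big)^{N-1}.$$

*Proof.* The function $H(g)=\mathbb E(G-g)^+$ is Lipschitz, vanishes for $g\ge N-1$, and has $H'(g)=-\Pr(G>g)$ almost everywhere. The left side of (1) equals $-gH'(g)-(N-1)H(g)$. Multiplying (1) by $g^{N-2}$ gives
$$-\big(g^{N-1}H(g)\big)'\le(N-1)\theta^Ng^{N-2}.$$
Integrating from $g$ to $N-1$ gives $g^{N-1}H(g)\le\theta^N(N-1)^{N-1}$. ∎

The next lemma uses only that an agent's billed load never exceeds its own peak. It therefore also applies in Section IV, with $p_i=d_i(\tau)$.

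**Lemma 4.** *Comparison with the stand-alone problems.* In an $\varepsilon$-equilibrium, let $a_i\in[0,1]$ be any random levels, and put
$$\Delta=\pi\,\mathbb E\sum_i(a_i-p_i)+L\,\mathbb E\,\frac1T\sum_i\sum_t(d_i(t)-a_i)^+ .$$
Then
$$V_i-\Delta-(N-1)\varepsilon\le J_i\le V_i+\varepsilon,\qquad \mathbb E\operatorname{dist}\Big(\sum_ia_i,\,I_\zeta\Big)\le\frac{\Delta+N\varepsilon}{\zeta}.$$

*Proof.* An agent can deviate to its stand-alone schedule, so $J_i\le V_i+\varepsilon$. Let $\hat d_i=\min\{d_i,a_i\}$ and
$$e=\sum_i\big(\pi a_i+c_i(\hat d_i)-v_i(\pi)\big).$$
Each summand is nonnegative because $\max\hat d_i\le a_i$. By Assumption 1,
$$0\le\mathbb E\,e\le\sum_i(J_i-V_i)+\Delta\le N\varepsilon+\Delta. \tag{2}$$
Thus $\sum_i(J_i-V_i)\ge-\Delta$. The upper bounds for the other agents now give the lower bound on $J_i$.

For any price $z>0$ we have $v_i(z)\le za_i+c_i(\hat d_i)$ and $v_i(\pi)\le v_i(z)-(z-\pi)\ell_i(z)$. Adding these and summing over $i$ gives
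$$(z-\pi)\sum_i\big(\ell_i(z)-a_i\big)\le e .$$
Taking $z=\pi\pm\zeta$ yields $\operatorname{dist}(\sum_ia_i,I_\zeta)\le e/\zeta$. Now apply (2). ∎

*Proof of Theorem 4(1).* Let $F_i(1)\ge\dots\ge F_i(T)$ be the sorted values of $d_i$, and let $\Gamma(m)=\sum_iF_i(m)-P$. The sequence $\Gamma$ is nonincreasing, with $\Gamma(1)\ge0\ge\Gamma(T)$. Take the first $n<T$ with $\Gamma(n)\ge0\ge\Gamma(n+1)$. Let $(a_i)$ be the point with $\sum_ia_i=P$ on the segment joining $(F_i(n))_i$ to $(F_i(n+1))_i$. For every $i$, we have $F_i(m)\ge a_i$ when $m\le n$, and $F_i(m)\le a_i$ otherwise. Hence
$$\sum_i\sum_t(d_i(t)-a_i)^+=\sum_m\Gamma(m)^+. \tag{3}$$

Suppose $\theta>0$, fix $m$, and put $u=m/T$. In every realization, at least $m^N$ of the $T^N$ tuples $(t_1,\dots,t_N)$ have $G\ge\Gamma(m)$. Averaging the bound from Lemmas 2 and 3 over all tuples gives
$$u^N\,\mathbb E(\Gamma(m)-g)^+\le\theta^N\Big(\frac{N-1}{g}\Big)^{N-1}.$$
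With $g=(N-1)\theta/u$, this yields $\mathbb E\,\Gamma(m)^+\le g+\theta/u=N\theta/u$. Also $\Gamma(m)\le N$. Therefore
$$\frac1T\sum_m\mathbb E\,\Gamma(m)^+\le N\int_0^1\min\{1,\theta/u\}\,du=\delta .$$
If $\theta=0$, the same calculation holds with every small positive $\theta$, so the left side is zero.

Together with (3), this proves the statement about the levels. Since $\sum_ia_i=P=\sum_ip_i$, we have $\Delta\le L\delta$, and Lemma 4 gives the remaining statements. ∎

*Proof of Remark 1.* Use the deviations of Lemma 2 and write $y=d_1(t_1)+d_2(t_2)\le2$. The original shares sum to $1$. On $\{G>g\}$, the shares that the two agents obtain by their respective deviations sum to $(y-2g)/(y-g)\le1-g/2$. Hence
$$\tfrac C2\,g\Pr(G>g)\le2(\varepsilon+\kappa).$$
Since $2g-G\le g$ on that event, (1) holds with $\pi=C/2$. The construction of the levels used no other consequence of equilibrium. ∎

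## Appendix C. Proof of Proposition 2

Let $X_1,X_2$ be the indicators of the two halves of the window, and let
$$c_i(d)=\frac{2\pi}{T}\sum_t|d(t)-X_i(t)|. \tag{4}$$
A profile with peak $\ell$ has $c_i\ge\pi(1-\ell)$, so $V_i=\pi$.

Put $s=T^{-1/2}$. Each agent independently draws $g_i$ with $\Pr(g_i\ge x)=\min\{1,s/x\}$ for $x>0$. It adds $(1-g_i)^+$ to its baseline in a uniformly random interval of the opponent's half. Its billed load is $1-g_i$ if $g_i<\min\{g_j,1\}$, and at most $1$ otherwise. Since
$$\mathbb E\big[g_i\mathbf 1\{g_i<\min(g_j,1)\}\big]=s(1-s),$$
we get $J_i\le\pi(1-s+s^2)+2\pi/T=\pi(1-s)+3\pi/T$.

Now consider any deviation $d$ by agent $i$. Let $u$ be the opponent's random interval, and let $h$ be the maximum of $d$ on the opponent's half. If the peak lies in agent $i$'s own half, its billed load is at least $d(u)$. Otherwise its billed load is $h$, and $1+h\ge d(u)+1-g_j$, that is, $g_j\ge d(u)-h$.

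Since $x\Pr(g_j\ge x)\le s$ for all $x$, the expected billed load is at least $\mathbb E\,d(u)-s$. Also $c_i(d)\ge\pi(1-\mathbb E\,d(u))$. Every deviation therefore costs at least $\pi(1-s)$, which proves both claims. ∎

## Appendix D. Proof of Theorem 2

Fix $\rho\in(0,1)$. Constants in $O(\cdot)$ depend only on $\pi$ and $L$, and $o(1)$ refers to $T\to\infty$ with $\rho$ fixed.

**Step 1: the background is often near its maximum.** Let $U$ be a set of at least $\rho T$ intervals, determined by the signals. We claim that
$$\frac1k\,\#\{t\in U:\xi(t)\ge\max\xi-\rho\}\to\infty\quad\text{in probability.} \tag{5}$$
In case (a), the count equals $|U|$ with probability tending to one. In case (b), it is at least the number of $t\in U$ with $\xi(t)$ within $\rho$ of its essential supremum. Given the signals, that number is binomial with mean of order $T$.

In case (c), take the law to be $\mathcal N(0,\sigma^2)$ and put $z_T=\sigma\sqrt{2\ln T}$. The Gaussian tail estimate gives $T\Pr(\xi(1)>z_T)\to0$ and $T\Pr(\xi(1)\ge z_T-\rho)\to\infty$. So with high probability $\max\xi\le z_T$, and the count is at least a binomial variable with diverging mean. This proves (5).

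Subtracting $\max\xi$ from the background changes no bill, so assume from now on that $\max\xi=0$. Let $a_i$ be the $\lceil\rho T\rceil$-th largest value of $d_i$, and define
$$p_i=d_i(\tau),\qquad g_i=a_i-p_i,\qquad G=a_1+a_2-S(\tau)\ge g_1+g_2 .$$
Let $R$ contain each interval with probability $\rho$, independently of everything else. Let $\mathcal E$ be the event that, for each $j$, the set $R$ contains $k$ intervals with $d_j\ge a_j$ and $\xi\ge-\rho$. By (5), $\Pr(\mathcal E)\to1$. On $\mathcal E$ we have $S(\tau)\ge a_1-\rho$, and hence $G-\rho\le1$.

**Step 2: billed loads barely exceed $a_i$.** Let agent $i$ deviate to $\min\{d_i,a_i\}$. This changes fewer than $\rho T$ intervals and costs at most $L\rho$. Every unchanged billed interval remains billed, and the agent's load in all other billed intervals is at most $a_i$. Hence
$$\pi\,\mathbb E(p_i-a_i)^+\le L\rho+\varepsilon. \tag{6}$$

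**Step 3: random spikes.** Fix $g\in(0,1)$, and let $j$ be the opponent of $i$. Let agent $i$ raise its load to $a_i-g$ in each interval of $R$ where it is lower. The expected cost is at most $L\rho$. The equilibrium inequality holds for each fixed $R$, and therefore on average.

Let $K$ and $K'$ be the billed sets before and after the deviation. Only a raised interval can enter the billed set, so each interval of $K\setminus K'$ is replaced by one with own load $a_i-g$. The load in an interval of $K\cap K'$ rises only if that interval lies in $R$, and $\Pr(\tau\in R)=\rho$. Thus
$$\mathbb E\big[(g-g_i)\mathbf 1\{\tau\notin K'\}\big]\le O(\rho)+o(1). \tag{7}$$

On $\mathcal E$, the deviation leaves at least $k$ intervals with system load at least $a_1+a_2-g-\rho$. If also $G>g+\rho$ and $\tau\notin R$, then $\tau\notin K'$. On the event $G\le g+\rho$, we have
$$g-g_i\ge g-G+g_j\ge-\rho-(p_j-a_j)^+ .$$
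Since $|g-g_i|\le2$, these facts together with (6) and (7) give
$$\mathbb E\big[(g-g_i)\mathbf 1\{G>g+\rho\}\big]\le O(\rho)+o(1),$$
uniformly in $g$.

Put $Y=\min\{G-\rho,1\}$. Then $\{Y>g\}=\{G>g+\rho\}$, and $g_1+g_2\le Y+\rho$ on $\mathcal E$. Summing over both agents gives
$$\mathbb E\big[(2g-Y)\mathbf 1\{Y>g\}\big]\le O(\rho)+o(1).$$
Apply Lemma 3 with $N=2$, with $\theta^2$ equal to this bound, and with $g=\theta$. It yields $\mathbb E\,Y^+\le2\theta=O(\sqrt\rho)+o(1)$.

**Step 4: conclusion.** We now have $\mathbb E(g_1+g_2)\le O(\sqrt\rho)+o(1)$. Also $\frac1T\sum_t(d_i(t)-a_i)^+\le\rho$. So Lemma 4 applies with $\Delta\le O(\sqrt\rho)+o(1)$, and it bounds both $|J_i-V_i|$ and $\mathbb E\operatorname{dist}(a_1+a_2,I_\zeta)$. Finally, on $\mathcal E$,
$$-\sum_i(p_i-a_i)^+\le a_1+a_2-S(\tau)\le Y^++\rho .$$
Both outer terms have expected absolute value $O(\sqrt\rho)+o(1)$. Letting $T\to\infty$ and then $\rho\to0$ proves the theorem. ∎

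## Appendix E. Proof of Theorem 3

**Removing the energy constraint.** Write $\bar d$ for the mean of $d$. On $[0,1]^T$, define
$$c_i(d)=q_i(d)+\Big(2\alpha_i+\frac{2\pi}{1-\mu_i}\Big)|\bar d-\mu_i| .$$
Assumption 1 holds with $L=\max_i\{4\alpha_i+2\pi/(1-\mu_i)\}$ and $\kappa=L/T$.

A profile with $\bar d\ne\mu_i$ can be replaced by a profile $d'=(1-\gamma)d+\gamma u$ with mean $\mu_i$. Take $u=0$ if $\bar d>\mu_i$, and $u=1$ otherwise. Then
$$\sum_t|d'(t)-d(t)|=T|\bar d-\mu_i|,\qquad \gamma u\le\frac{|\bar d-\mu_i|}{1-\mu_i}.$$
The quadratic penalty rises by at most $2\alpha_i|\bar d-\mu_i|$. The agent's own peak rises by at most $\gamma u$, and by Lemma 1 so does its billed load.

At any price up to $2\pi$, the profile $d'$ is therefore at least as good as $d$, whatever the opponent does. It follows that every equilibrium of the shifting game is an equilibrium for the costs $c_i$. Likewise, at these prices the constrained stand-alone optima remain optimal for $c_i$.

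**The stand-alone problem.** Drop the index $i$. The equation defining $\ell=\Lambda(X,r)$ shows that $d^\circ$ has mean $\mu$ and that $\mu\le\ell\le\max X$. Thus $d^\circ$ is feasible. The weights
$$\lambda_t=\frac{(X(t)+r-\ell)^+}{rT}$$
form a probability vector supported on the intervals where $d^\circ$ attains its peak $\ell$. Moreover,
$$\frac{2\alpha}{T}\big(d^\circ(t)-X(t)\big)+\pi\lambda_t=\frac\pi T\quad\text{for all }t .$$
These are the optimality conditions of the convex stand-alone problem, so $V=\pi\ell+q(d^\circ)$. In the same way, $\ell(z)=\Lambda(X,z/(2\alpha))$ for $z\le2\pi$.

The function $r\mapsto\Lambda(X,r)-r$ is the inverse of a convex decreasing function, so $\Lambda$ is convex in $r$. It takes values in $[0,1]$ on $(0,\infty)$, so its slope lies in $[-1/r,0]$. Hence $I_\zeta$ has length $O(\zeta)$, uniformly over baselines.

**Part 1.** Theorem 1 gives the estimate for $J_i$. With $\zeta=\sqrt\delta$, it also gives the estimate for $P$. Strong convexity of the stand-alone objective gives
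$$\sum_i\frac{\alpha_i}{T}\sum_t\big(\hat d_i(t)-d_i^\circ(t)\big)^2\le e,$$
with $\hat d_i$ and $e$ as in Lemma 4. By (2), $\mathbb E\,e\le L\delta$. The Cauchy–Schwarz inequality and Theorem 1(1) now give the estimate for the profiles.

**Part 2.** Substitution shows that $\ell_i=\mu_i+(|b_i|-r_i)^+$ solves the equation defining $\Lambda$.

**Part 3.** In the centralized solution, each agent's own peak is at most the system peak. Using that solution in the two stand-alone problems shows that $V_1+V_2$ is at most twice the centralized cost. The first claim follows from $J_i\le V_i$.

In the stated instance the mean system load is $1$, and the baseline attains peak $1$ with no penalty, so it is centrally optimal. Each agent has $\ell_i=1-r$ and $q_i(d_i^\circ)=\alpha_ir^2=\pi r/2$. Part 1 gives the two limits. ∎

## Appendix F. Proof of Theorem 4(2) and 4(3)

**Part 2.** Each agent starts from a stand-alone optimal schedule, with peak $\ell_i$. For each interval it tosses a private coin with success probability $\rho$, and on success it raises its load to $\ell_i$. Then $J_i\le V_i+\kappa T\rho$.

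Consider a deviation $d$ by agent $i$, and condition on the original signals and on $i$'s coins. Let $R$ be the set of intervals where all the other coins succeed. It contains each interval independently with probability $\rho^{N-1}$. Let $a=\max_{t\in R}d(t)$, with $a=0$ if $R$ is empty. The others' total load equals $\sum_{j\ne i}\ell_j$ on $R$ and never exceeds that value. Agent $i$'s billed load is therefore at least $a$.

Order the intervals by decreasing $d$. The expected number preceding the first member of $R$ is at most $\rho^{1-N}-1$. Cutting $d$ at $a$ thus costs at most $(L/T)(\rho^{1-N}-1)$ in expectation. Since $v_i(\pi)\le\pi a+c_i(\min\{d,a\})$, the deviation gains at most
$$\kappa T\rho+\frac LT\big(\rho^{1-N}-1\big). \tag{8}$$

With probability $1-(1-\rho^N)^T$, all $N$ coins succeed in some interval. In that case $P=\sum_i\ell_i$ and every billed load equals $\ell_i$. Added load cannot lower the peak, and an outsider $j$ never draws more than $\ell_j$. So no group can lower its billed load by adding load. Its expected gain from a spike in one interval is at most
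$$N\pi(1-\rho^N)^T+NL/T. \tag{9}$$
With $\rho=(\ln T/T)^{1/N}$, both (8) and (9) are $O(\rho)$.

If $\kappa=0$, take $\rho=1$, so that (8) vanishes and all profiles are flat. After a joint spike in one interval, each member is billed for its own peak. It therefore pays at least its stand-alone cost, and the group gains nothing.

**Part 3.** Use the costs (4). Give agents $1,\dots,N-1$ the indicator of the first half as their baseline, and give agent $N$ the indicator of the second half. As before, $V_i=\pi$.

At the baseline the peak lies in the first half, so $J_N=0$ and $J_i=\pi$ for $i<N$. For $i<N$, the others' total load is $N-2\ge1$ on the first half and $1$ on the second. If agent $i$ deviates to a profile whose maximum on the first half is $y$, its billed load is therefore at least $y$. Its other costs are at least $\pi(1-y)$, so it does not gain. The baseline is an equilibrium.

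A group of at most $N-2$ agents leaves out some agent $i<N$. The outsiders' total load is then already maximal in the current CP interval. Adding load cannot lower the peak, so it cannot lower the group's billed load. Nor can it lower the costs (4), which are zero. The equilibrium is therefore $(N-2)$-stable. ∎
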